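# Competing Batteries with Unequal Durations: A Tight Floor on the Worst-Case Price of Anarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anunrojwong, Balseiro, Besbes and Xu study batteries in a two-settlement electricity market with linear supply. They prove that $n$ batteries of equal energy capacity have Price of Anarchy at most $1+1/(n(n+2))$ under every demand distribution. We show that this guarantee does not extend to batteries that differ in duration, the ratio of energy capacity to power. Our batteries are lossless and separately owned, have integer durations, and choose their initial charge. The day is at least three times the longest duration.

For every such fleet we give an explicit number $\Gamma\in[1,2)$, determined by the technology mix alone, that bounds the worst-case Price of Anarchy from below for any number of owners. It exceeds one exactly when two durations differ by at least two periods. In that case the worst-case Price of Anarchy equals $\Gamma$ once ownership of each duration is sufficiently dispersed. For some mixes equality needs no dispersion: if a third of $n$ equal-capacity batteries last one hour and the rest last four, the value is exactly $3/2$. The lower bound uses demand shocks of probability of order $1/n$. In the same markets, a monopolist owning the whole fleet is almost efficient.

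## 1 Introduction

A grid battery has two ratings: the energy it can hold and the power at which it can move that energy. Their ratio, the duration, varies across installations. A fleet with mixed durations benefits from moving energy internally. Its short-duration batteries should be empty before a possible surplus and full before a possible shortage. A system operator can switch between these positions by *cross-charging* from the long-duration batteries, which leaves generation unchanged. Separate owners must make the same transfer through the market, where each is deterred by its own price impact.

Existing efficiency guarantees do not see this effect. Anunrojwong et al. (2024), henceforth ABBX, bound the Price of Anarchy (PoA) of $n$ batteries with energy-capacity shares $w_b$ by

$$
\Lambda_n\Big(\sum_b w_b^2\Big),\qquad \Lambda_n(h):=\frac{2n+3}{2n+4}+\frac h2 . \tag{1}
$$

The bound holds for every demand distribution and tends to one as ownership disperses. Their theorem has no power limits, and their experiments with power limits give all batteries in a market the same duration. We therefore ask:

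> *What distribution-free guarantee can competition deliver when batteries differ in duration?*

### 1.1 Summary of Main Contributions

We add power limits to the ABBX capacity model. Durations are integers, and the lower bounds assume a day at least three times the longest duration. Let $C$ be the fleet's energy capacity and $\omega(\tau)$ the energy that the full fleet can deliver in $\tau$ periods. The answer is governed by

$$
\Gamma:=\max_{\ell=1,2,\dots}\ \frac{\min\{C,\,2\omega(\ell/2)\}}{\omega(\ell)} . \tag{2}
$$

**A Floor for Every Number of Owners.** However the technologies are divided among single-battery owners, the worst-case PoA is at least $\Gamma$ (Theorem 1). Three demand scenarios suffice. In those markets a monopolist recovers almost all of the centralized savings, so breaking it up can destroy almost half the value of storage.

**Tightness.** The floor is the exact limit of the worst-case PoA as ownership of each duration disperses. If $\Gamma>1$, the limit is reached with finitely many owners (Theorem 2). The proof constructs a map on states of charge that reproduces a fraction $1/\Gamma$ of any fleet dispatch and suppresses cross-charging at the initial level of total charge.

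**Exact Values with Few Owners.** Theorem 3 extends (1) to mixed durations. It identifies fleets for which the worst-case share of savings lost equals the total variation distance between energy shares and power shares. For each integer $R\ge4$, one mix of durations $1$ and $R$ has worst-case PoA exactly $2-2/R$ for every $n\ge2$.

### 1.2 Related Work

**Efficiency of Strategic Storage.** We take from ABBX the market, its quadratic reformulation, and the variational-inequality method behind Lemma 1. Jiang et al. (2026) allow arbitrary convex operating constraints in a single settlement. With linear prices they prove the tight bound $4/3$ for one battery and $1+1/(n(n+2))$ for $n$ *identical* batteries. Their unbounded examples use nonlinear prices. Our results show that identical constraints cannot be dropped even with linear prices.

**Cournot Competition.** Cruise et al. (2016) study equilibria and profits of stores with different power and energy limits in a deterministic market. For a single good with affine demand and convex costs, Johari and Tsitsiklis (2005) bound the PoA by $3/2$. Mixed-duration storage can exceed that value. The advantage of common ownership here recalls Cournot's classical analysis of complements.

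**Heterogeneous Fleets.** Evans et al. (2018) compare fleets that cannot recharge using a capacity curve that carries the same information as $\omega$. Zachary et al. (2021) show that cross-charging can help a central scheduler. Splitting a dispatch in fixed shares, as in Theorem 3, is a standard aggregation device (Hao et al. 2015). Our proof of Theorem 2 also uses isotonic regression (Robertson et al. 1988) and a version of Blackwell's (1953) comparison theorem.

## 2 Model

**Market.** There are $T$ periods. Net demand $D=(D_t)$ is square integrable, with means $\mu_t>0$. A share $k\in(0,1]$ of generation can adjust in real time.

Battery $b$ chooses a deterministic day-ahead discharge $z_b^{DA}$ and a real-time discharge $z_b^{RT}$ adapted to the demand history. Each sums to zero over the day on every path. Put
$$g_t=\mu_t-\sum_b z^{DA}_{b,t},\qquad g_t'=g_t+\frac1k\Big(D_t-\mu_t-\sum_b z^{RT}_{b,t}\Big).$$
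The day-ahead and real-time prices are $\alpha+\beta g_t$ and $\alpha+\beta g'_t$, where $\beta>0$. Generation cost is $\sum_t\mathbb E[(1-k)c(g_t)+kc(g_t')]$ with $c(x)=\alpha x+\beta x^2/2$. The $n$ batteries choose policies simultaneously, each maximizing its expected revenue.

**Batteries.** Battery $b$ has power $P_b>0$, integer duration $d_b\ge1$ and energy capacity $C_b=d_bP_b$. Its physical dispatch $q_b=z_b^{DA}+z_b^{RT}$ must satisfy

$$
|q_{b,t}|\le P_b,\qquad 0\le s_{b,0}-\sum_{i\le t}q_{b,i}\le C_b\qquad\text{for all }t,
$$

for some initial charge $s_{b,0}\in[0,C_b]$ chosen before the day. The set $K_b$ of such dispatches is bounded, closed and convex, and it contains $0$. Write

$$
P=\sum_bP_b,\qquad C=\sum_bC_b,\qquad \omega(\tau)=\sum_bP_b\min\{d_b,\tau\}.
$$

**Savings and Profits.** Let $Q=\sum_bq_b$, $m_b=\mathbb Ez_b^{RT}$ and $m=\sum_bm_b$. Define the inner product

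$$
\langle x,x'\rangle=\sum_t\Big(\mathbb Ex_t\,\mathbb Ex_t'+\tfrac1k\operatorname{Cov}(x_t,x_t')\Big).
$$

Its norm satisfies $\mathbb E\sum_tx_t^2\le\|x\|^2\le k^{-1}\mathbb E\sum_tx_t^2$.

ABBX (proof of Theorem F.1) identify a policy with a pair $(q_b,m_b)$, where $m_b$ is any deterministic zero-sum vector. In units of $\beta$, the cost saving relative to no storage and the profit of battery $b$ are

$$
W(Q,m)=\langle D,Q\rangle-\tfrac12\|Q\|^2-\tfrac{1-k}{2k}\|m\|^2,\qquad
\Pi_b=\langle D-Q+m,q_b\rangle-\tfrac1k\langle m,m_b\rangle. \tag{3}
$$

Their strong-monotonicity proof of a unique equilibrium dispatch uses only that the feasible sets are nonempty, closed and convex, so it applies here. The first-order conditions of (3) give

$$
m=\frac{k\,\mathbb EQ}{n+1},\qquad
\langle D-Q+m-q_b,\ x-q_b\rangle\le0\quad\text{for all }x\in K_b. \tag{4}
$$

**Price of Anarchy.** The centralized dispatch $Q^*$ maximizes $W(Q,0)$ over $\sum_bK_b$, with value $W^{CN}$. Let $W^{DCN}$ be the equilibrium saving. When $W^{CN}>0$, set $\mathrm{PoA}=W^{CN}/W^{DCN}$. For a fixed fleet, $T$ and $k$, let $\mathrm{PoA}^*$ be the supremum of PoA over demand distributions.

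**Lemma 1 (Equilibrium Estimates).** *Suppose $W^{CN}>0$.*

*(i) At equilibrium, $0<\sum_b\|q_b\|^2\le W^{DCN}\le\langle D,Q\rangle$.*

*(ii) Let $\theta\in(0,1]$, and let $x_b\in K_b$ satisfy $X:=\sum_bx_b=\theta Q^*$ and $\sum_b\|x_b\|^2\le h\|X\|^2$. Then*

$$
\theta W^{CN}-W^{DCN}\le\tfrac12\big(\Lambda_n(h)-1/\theta\big)\|X\|^2, \tag{5}
$$

*and $\mathrm{PoA}\le\max\{1/\theta,\Lambda_n(h)\}$.*

The proof is in Appendix A. Note that $\Lambda_n(h)<1+h/2$.

### 2.1 Discussion of Model Assumptions

**Durations.** If every $d_b=1$, the power limits are redundant and we recover the ABBX capacity model. Rational durations become integers when periods are shortened.

**Settlements.** All our proofs remain valid if each $m_b$ is forced to be zero, as under the regulation in Section 5.1 of ABBX. With $k=1$, that variant is the single-settlement game.

## 3 A Floor That Competition Does Not Remove

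Since $\omega(\ell)=C$ for $\ell\ge d_{\max}$, the maximum in (2) is attained at some $\ell\le d_{\max}$. Splitting a battery into smaller ones of the same duration changes neither $\omega$ nor $\Gamma$.

**Proposition 1 (Size of the Floor).** *We have $1\le\Gamma<2$, and $\Gamma>1$ if and only if $d_{\max}-d_{\min}\ge2$. With $R=d_{\max}/d_{\min}$, we have $\Gamma\le(1+\sqrt R)/2$, and $\Gamma\le2-2/R$ if $R\ge4$.*

The proof is in Appendix B.

**Theorem 1 (Efficiency Floor).** *If $T\ge3d_{\max}$, then $\mathrm{PoA}^*\ge\Gamma$. If moreover $\Gamma>1$, then for each $\eta>0$ there is a three-scenario demand distribution under which*

- *the $n$ separate owners have $\mathrm{PoA}\ge\Gamma-\eta$;*
- *one profit-maximizing owner of the whole fleet has $\mathrm{PoA}\le1+\eta$.*

*Two of the scenarios have probability $c_0/n$ each. The constant $c_0>0$ and the three demand paths depend only on $\eta$, $T$, $k$ and $\omega$.*

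*Proof.* PoA is always at least one, so assume $\Gamma>1$. Let $\ell$ attain (2), so that $2\le\ell\le d_{\max}$. Put $\tau_-=\lfloor\ell/2\rfloor$ and $\tau_+=\lceil\ell/2\rceil$. Because $\omega$ is affine between consecutive integers,

$$
N:=\min\{C,\ \omega(\tau_-)+\omega(\tau_+)\}=\Gamma\,\omega(\ell).
$$

*The market.* Let $I_-=\{1,\dots,\tau_-\}$ and $I_+=\{d_{\max}+1,\dots,d_{\max}+\tau_+\}$. Fix $M>0$ and $0<\varepsilon\le1/4$.

- On a *calm* day, of probability $1-2\varepsilon$, demand is $2M$ throughout.
- On a *surplus* day, of probability $\varepsilon$, it is $M$ on $I_-$ and $2M$ elsewhere.
- On a *shortage* day, of probability $\varepsilon$, it is $3M$ on $I_+$ and $2M$ elsewhere.

A surplus day is recognized in period 1. Calm and shortage days are indistinguishable before $I_+$. Below, constants in $O(\cdot)$ depend only on $M,P,T,k$.

Let $Q^0,Q^-,Q^+$ be the three realizations of a feasible aggregate dispatch, and let
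$$G(Q)=\sum_{t\in I_+}Q_t^+-\sum_{t\in I_-}Q_t^-$$
be its total response to the two shocks. Daily balance removes the constant $2M$, so

$$
\langle D,Q\rangle=\frac{\varepsilon M}{k}\big(G(Q)+r\big),\qquad |r|\le\sum_t|Q_t^0|+2\varepsilon PT, \tag{6}
$$

where $r=-(1-k)\big(\sum_{I_+}\mathbb EQ_t-\sum_{I_-}\mathbb EQ_t\big)$. In particular $\langle D,Q\rangle=O(\varepsilon)$.

*A coordinated plan.* Write $N=N_-+N_+$ with $0\le N_\pm\le\omega(\tau_\pm)$. Choose $u_b^\pm\in[0,\min\{C_b,\tau_\pm P_b\}]$ with $\sum_bu_b^\pm=N_\pm$. Since $N\le C$, there are initial charges $s_{b,0}\in[0,C_b-u_b^-]$ with total $N_+$.

On a surplus day, battery $b$ absorbs $u_b^-$ evenly over $I_-$. On the other days it moves linearly from $s_{b,0}$ to $u_b^+$ during the first $d_{\max}$ periods. It then delivers $u_b^+$ evenly over $I_+$ if there is a shortage, and otherwise stays idle. In each case it next returns linearly to $s_{b,0}$ over $d_{\max}$ periods.

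This plan is feasible. Its aggregate $\hat Q$ has $\hat Q^0=0$, $G(\hat Q)=N$ and $\|\hat Q\|^2\le2\varepsilon TP^2/k$.

A monopolist can use the plan with $m=0$. By (3), a monopolist's saving exceeds its profit by
$$\tfrac12\|Q\|^2-\langle m,Q\rangle+\tfrac{1+k}{2k}\|m\|^2\ge0 .$$
The saving $W^{mon}$ under monopoly therefore satisfies

$$
W^{CN}\ge W^{mon}\ge\langle D,\hat Q\rangle-\|\hat Q\|^2\ge\frac{\varepsilon M}{k}\Big(N-\frac{2TP^2}{M}-O(\varepsilon)\Big). \tag{7}
$$

*The centralized optimum.* From $W^{CN}\ge0$ we get $\|Q^*\|^2\le2\langle D,Q^*\rangle=O(\varepsilon)$. Hence $\sum_t|Q_t^{*0}|=O(\sqrt\varepsilon)$.

The fleet absorbs at most its initial empty capacity during $I_-$. During $I_+$ it delivers at most its initial charge plus $O(\sqrt\varepsilon)$. So $G(Q^*)\le C+O(\sqrt\varepsilon)$. Also $G(Q^*)\le\omega(\tau_-)+\omega(\tau_+)$. By (6),

$$
W^{CN}\le\frac{\varepsilon M}{k}\big(N+O(\sqrt\varepsilon)\big). \tag{8}
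$$

*Separate owners.* Lemma 1(i) gives $(1-2\varepsilon)\sum_{b,t}(q_{b,t}^0)^2\le\langle D,Q\rangle=O(\varepsilon)$. Put $\rho_b=\sum_t|q_{b,t}^0|$. By Cauchy–Schwarz, $\sum_b\rho_b=O(\sqrt{n\varepsilon})$.

Now let $s_{b,0}$ denote the equilibrium initial charge. Battery $b$ absorbs at most $C_b-s_{b,0}$ during $I_-$. It follows its calm-day path until $I_+$, so it delivers at most $s_{b,0}+\rho_b$ during a shortage. Its power limit also bounds the sum of these two amounts by $\ell P_b$. Thus

$$
G(Q)\le\sum_b\big(\min\{C_b,\ell P_b\}+\rho_b\big),
$$

and (6) yields

$$
W^{DCN}\le\frac{\varepsilon M}{k}\big(\omega(\ell)+O(\sqrt{n\varepsilon})\big). \tag{9}
$$

Take $M$ large and then $\varepsilon=c_0/n$ with $c_0$ small. The first claim follows from (7) and (9), and the second from (7) and (8). ∎

The proof explains formula (2). A coordinated fleet must hold its *total* charge nearly constant on a calm day, but it can use the same short-duration capacity against both risks. Under separate ownership *each* battery holds its charge nearly constant, so it must divide its capacity between them.

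The dependence of the distribution on $n$ is necessary. Taking $\theta=1$ and the centralized dispatches in (5) gives
$$W^{CN}-W^{DCN}\le \frac{T}{4k}\sum_bP_b^2 .$$
Fragmenting a fixed fleet therefore restores efficiency in each fixed market. Theorem 1 shows that this convergence is not uniform over markets, in contrast to (1).

## 4 Matching Upper Bounds

### 4.1 Dispersed Ownership

Group the batteries into classes $j=1,\dots,J$ by duration. In this subsection and Appendix C, $d_1<\dots<d_J$ denote the class durations and $p_j$ the total power of class $j$. Let

$$
H=\max_j\sum_{b\in\text{class }j}(P_b/p_j)^2
$$

be the largest Herfindahl index within a class.

**Theorem 2 (The Floor Is Exact).** *For every fleet and every $T$,*

$$
\mathrm{PoA}^*\le\max\Big\{\Gamma,\ 1+\frac{T^2H}{3k}\Big\}.
$$

*Consequently, if $T\ge3d_{\max}$, then $\mathrm{PoA}^*\to\Gamma$ as $H\to0$, and $\mathrm{PoA}^*=\Gamma$ whenever $H\le3k(\Gamma-1)/T^2$.*

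To apply Lemma 1(ii), we need to reproduce $Q^*/\Gamma$ with individual trades that are small whenever $Q^*$ is small. Scaling down the planner's dispatches does not achieve this, because the planner may cross-charge heavily while $Q^*=0$. The next lemma removes that cross-charging.

Let $B=\prod_j[0,d_jp_j]$ be the set of class-level states, and write $S(s)=\sum_js_j$. Call $s,s'\in B$ *adjacent* if $|s_j-s_j'|\le p_j$ for all $j$.

**Lemma 2 (State Map).** *For each $\sigma\in[0,C]$ there are a continuous map $F:B\to B$ and a point $s^\circ\in B$ such that:*

*(a) $S(F(s))=S(s)/\Gamma$;*

*(b) $F$ maps adjacent states to adjacent states;*

*(c) coordinatewise, $F(s)\ge s^\circ$ if $S(s)\ge\sigma$, and $F(s)\le s^\circ$ if $S(s)\le\sigma$.*

In particular, $F$ sends every state with total charge $\sigma$ to the single point $s^\circ$. The construction is in Appendix C.

*Proof of Theorem 2.* Let $s_t\in B$ be the class-level state under a centralized optimum, so $s_T=s_0$. Apply Lemma 2 with $\sigma=S(s_0)$. Give battery $b$ of class $j$ the state $(P_b/p_j)F_j(s_t)$ at time $t$, and let $x_b$ be the resulting dispatch. It is adapted and balanced, and it respects both limits. By (a), $X=\sum_bx_b=Q^*/\Gamma$.

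Put $e_{j,t}=F_j(s_t)-s_j^\circ$, so $e_{j,0}=e_{j,T}=0$. For fixed $t$, these numbers share a sign by (c), and their sum is $-\sum_{i\le t}X_i$. Using $\sum_iX_i=0$ and Cauchy–Schwarz,

$$
\sum_je_{j,t}^2\le\Big(\sum_i\big(\mathbf 1\{i\le t\}-\tfrac tT\big)X_i\Big)^2\le\frac{t(T-t)}{T}\sum_iX_i^2 .
$$

Since $\sum_tt(T-t)/T\le T^2/6$, on every path

$$
\sum_{b,t}x_{b,t}^2\le H\sum_{j,t}(e_{j,t-1}-e_{j,t})^2\le4H\sum_{j,t}e_{j,t}^2\le\frac{2T^2H}{3}\sum_tX_t^2 .
$$

Take expectations and compare norms. Lemma 1(ii) then applies with $\theta=1/\Gamma$ and $h=2T^2H/(3k)$, which gives the upper bound. The remaining claims follow from Theorem 1. ∎

### 4.2 Few Owners

The threshold on $H$ in Theorem 2 is conservative. The next bound does not depend on $T$ or $k$. Define

$$
\theta_b=\min\Big\{\frac{C_b}{C},\frac{P_b}{P}\Big\},\qquad
\Delta=1-\sum_b\theta_b=\frac12\sum_b\Big|\frac{C_b}{C}-\frac{P_b}{P}\Big|,\qquad
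h_0=\frac{\sum_b\theta_b^2}{(1-\Delta)^2}.
$$

**Theorem 3 (Energy Shares versus Power Shares).** *For every fleet and every $T$,*

$$
\mathrm{PoA}^*\le\max\Big\{\frac1{1-\Delta},\ \Lambda_n(h_0)\Big\}.
$$

*Suppose also that $T\ge3d_{\max}$, that $C/P$ is an integer at most $2d_{\min}$, and that $\Lambda_n(h_0)\le1/(1-\Delta)$. Then*

$$
\mathrm{PoA}^*=\Gamma=\frac1{1-\Delta}.
$$

*The condition on $\Lambda_n(h_0)$ holds for every ownership pattern if $\Delta\ge1/3$.*

*Proof.* The dispatch $Q^*$ is feasible for a single battery with power $P$ and capacity $C$. Hence $\theta_bQ^*\in K_b$. Lemma 1(ii) with $\theta=1-\Delta$ and $h=h_0$ gives the upper bound.

Under the additional conditions, take $\ell=C/P$ in (2). Then $2\omega(\ell/2)=P\ell=C$ and $\omega(\ell)=(1-\Delta)C$. With Theorem 1, this gives $1/(1-\Delta)\le\Gamma\le\mathrm{PoA}^*\le1/(1-\Delta)$.

Finally, $h_0\le1$ implies $\Lambda_n(h_0)<3/2$. ∎

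With a common duration, $\Delta=0$ and the upper bound reduces to (1). In the equality case, $\Delta$ is exactly the worst-case share of centralized savings that is lost.

**Corollary 1 (No Gain from Entry).** *Let $R\ge4$ be an integer and $T\ge3R$. Take batteries of durations $1$ and $R$ whose total powers are in the ratio $(R-2):1$. For every $n\ge2$ and every division of the two classes into $n$ batteries,*

$$
\mathrm{PoA}^*=2-\frac2R .
$$

*Proof.* Here $C/P=2$ and $1-\Delta=\omega(2)/C=R/(2R-2)\le2/3$. ∎

The table gives exact values for a day of 24 hourly periods. In its first row $h_0=0.52/r$, so $\Lambda_{2r}(h_0)\le1.135$.

| Durations (hours) | Ratio of total powers | Ownership | $\mathrm{PoA}^*$ |
|---|---|---|---|
| 2 and 4 | 1 : 1 | $r\ge1$ equal owners per class | $6/5$ |
| 1 and 4 | 2 : 1 | any | $3/2$ |
| 2 and 8 | 2 : 1 | any | $3/2$ |
| 1 and 8 | 6 : 1 | any | $7/4$ |

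The second row includes $n$ batteries of equal energy capacity, a third of which last one hour. Without power limits, (1) would bound their PoA by $1+1/(n(n+2))$.

## 5 Extensions

Two variations show which assumptions drive the results. Their proofs are in Appendix D.

### 5.1 Deterministic Demand

For a fixed horizon, the floor requires uncertainty.

**Proposition 2.** *If demand is deterministic, then $\mathrm{PoA}\le1+\frac{T^2}{2}\sum_b(P_b/P)^2$.*

### 5.2 Prescribed Initial Charge

The floor stays below two because owners choose where to start the day. Suppose instead that each battery's initial charge, and hence its final charge, is prescribed under both regimes.

**Proposition 3.** *Let $d\ge2$ be an integer and $T\ge2d+1$. Take batteries of duration $1$ that start empty and batteries of duration $d$ that start full, each class having total energy capacity $1$. Then $\mathrm{PoA}^*\ge d$ for every division of the classes among owners.*

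Thus, even with linear prices, no finite PoA bound holds over all horizons and all non-identical convex operating constraints.

## 6 Conclusion

Competition gives a distribution-free guarantee of near-efficiency when batteries share a duration. With mixed durations and a sufficiently long day, the best guarantee that fragmentation can deliver is exactly $\Gamma$, which can be arbitrarily close to two. The loss comes from transfers between batteries that cost the system nothing but that separate owners treat as costly trades. Concentration measures alone do not detect it.

Two questions remain open. First, we have not determined $\mathrm{PoA}^*$ for concentrated fleets outside the equality conditions of Theorems 2 and 3. In particular, we do not know whether it is always at most two. Second, our results are worst-case statements, and the size of the loss under calibrated demand remains to be measured.

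## Appendix A Proofs for Section 2

*Proof of Lemma 1.* (i) Sum (4) with $x=0$ and substitute into (3):

$$
W^{DCN}\ge\sum_b\|q_b\|^2+\tfrac12\|Q\|^2-\Big(\frac{k}{n+1}+\frac{k(1-k)}{2(n+1)^2}\Big)\|\mathbb EQ\|^2 .
$$

The bracket is at most $1/2$, and $\|\mathbb EQ\|\le\|Q\|$. This proves the middle inequality, and the last is immediate from (3). If every $q_b$ were zero, (4) would give $\langle D,Q^*\rangle\le0$, contradicting $W^{CN}>0$.

(ii) Put $Z=X-Q$. We have $\theta W^{CN}=\langle D,X\rangle-\|X\|^2/(2\theta)$. Summing (4) with $x=x_b$ gives

$$
\theta W^{CN}-W^{DCN}\le\tfrac12\big(1-\tfrac1\theta\big)\|X\|^2-\tfrac12\|Z\|^2-\langle m,Z\rangle+\tfrac{1-k}{2k}\|m\|^2+\sum_b\langle q_b,x_b-q_b\rangle .
$$

Center $q_b$ and $x_b$ at their averages $Q/n$ and $X/n$. The inequality $\langle u,v-u\rangle\le\|v\|^2/4$ then yields

$$
\sum_b\langle q_b,x_b-q_b\rangle\le\tfrac1n\langle Q,Z\rangle+\tfrac14\big(h-\tfrac1n\big)\|X\|^2 .
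$$

With $U=Z-Q/(n+1)$, direct expansion and (4) give

$$
\tfrac1n\langle Q,Z\rangle-\tfrac12\|Z\|^2=\frac{\|X\|^2-(n+1)^2\|U\|^2}{2n(n+2)},\qquad
\langle m,Z\rangle=\langle m,U\rangle+\tfrac1k\|m\|^2 .
$$

Since $\Lambda_n(h)=1+\frac1{n(n+2)}+\frac12(h-\frac1n)$, we obtain

$$
\theta W^{CN}-W^{DCN}\le\tfrac12\big(\Lambda_n(h)-\tfrac1\theta\big)\|X\|^2-\tfrac12\|U\|^2-\langle m,U\rangle-\tfrac{1+k}{2k}\|m\|^2 .
$$

The last three terms sum to at most $-\frac12\|U+m\|^2$, which proves (5).

If $\Lambda_n(h)\le1/\theta$, then (5) gives $\mathrm{PoA}\le1/\theta$. Otherwise multiply every $x_b$ by $1/(\theta\Lambda_n(h))<1$. This preserves feasibility and $h$, and (5) gives $\mathrm{PoA}\le\Lambda_n(h)$. ∎

## Appendix B Proofs for Section 3

*Proof of Proposition 1.* Write $a=d_{\min}$, $A=d_{\max}$ and $N(\ell)=\min\{C,2\omega(\ell/2)\}$. Note that $N(\ell)\le\min\{C,P\ell\}$.

The ratio $N(\ell)/\omega(\ell)$ equals one for $\ell\le a$ and for $\ell\ge A$. So $\Gamma=1$ if $A\le a+1$. If $A\ge a+2$, take $\ell=a+1\le2a$. Then $N(\ell)=\min\{C,P\ell\}>\omega(\ell)$, so $\Gamma>1$.

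Now let $a<\ell<A$. For $d\in[a,A]$,

$$
(A-a)\min\{d,\ell\}\ge(\ell-a)d+a(A-\ell),
$$
$$
(2A-\ell)\min\{d,\ell\}\ge\ell d+(A-\ell)\min\{2d,\ell\}.
$$

The first inequality compares a concave function with its chord. The second is checked separately for $d\le\ell$ and $d\ge\ell$. Summing with weights $P_b$ gives

$$
\frac{N(\ell)}{\omega(\ell)}\le\min\Big\{\frac{A-a}{\ell+aA/\ell-2a},\ 2-\frac\ell A\Big\}.
$$

The second term is below two. The first is at most $(1+\sqrt R)/2$, because $\ell+aA/\ell\ge2\sqrt{aA}$.

Suppose $R\ge4$. For $\ell\ge2a$, the second term is at most $2-2/R$. For $\ell\le2a\le\sqrt{aA}$, we have $\ell+aA/\ell\ge2a+A/2$, so the first term is at most $2-2/R$. ∎

## Appendix C Proofs for Section 4

We use the weighted isotonic regression of $z\in\mathbb R^J$,

$$
\mathcal I(z)_j=\max_{i\le j}\ \min_{i'\ge j}\ \frac{p_iz_i+\dots+p_{i'}z_{i'}}{p_i+\dots+p_{i'}} . \tag{10}
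$$

This is the $p$-weighted least-squares projection onto nondecreasing vectors, and it preserves $\sum_jp_jz_j$ (Robertson et al. 1988, Chapter 1). By (10), $\mathcal I$ preserves the coordinatewise order and commutes with adding a constant. It is therefore nonexpansive in the supremum norm.

*Proof of Lemma 2.* Steps 1 and 2 imitate the fleet exactly with a virtual fleet whose durations are at most doubled. Steps 3 and 4 fit a fraction $1/\Gamma$ of the virtual fleet inside the real one.

**Step 1: a one-sided map.** Fix $A\in[0,C]$. Choose $\tau\in[0,d_J]$ with $\omega(\tau)=A$, and put $c_j=\min\{d_j,\tau\}$. Consider vectors $u$ with $0\le u_j\le d_j$ and $\sum_jp_ju_j\le A$.

Let $L=\{j:d_j\ge\tau\}$, a nonempty final block of indices. Form $z$ from $c-u$ by replacing the entries in $L$ by their $p$-weighted average, and set $\varphi(u)=\mathcal I(z)$. The map $\varphi$ is nonexpansive in the supremum norm. We claim that

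$$
\sum_jp_j\varphi_j(u)=A-\sum_jp_ju_j,\qquad 0\le\varphi(u)\le c. \tag{11}
$$

The identity holds because both operations preserve weighted sums.

For the upper bound, $z\le c$ because $u\ge0$ and $c$ is constant on $L$. Since $c$ is nondecreasing, $\mathcal I(z)\le\mathcal I(c)=c$.

For the lower bound, take $i=1$ in (10). It suffices to show that all weighted prefix sums of $z$ are nonnegative. Before $L$, each $z_j=d_j-u_j$ is nonnegative. On $L$ the entries are equal, so the prefix sums move monotonically from a nonnegative value to the total $A-\sum_jp_ju_j\ge0$. This proves (11).

**Step 2: joining the two sides.** Let $(c^-,\varphi^-)$ and $(c^+,\varphi^+)$ come from Step 1 with $A=\sigma$ and $A=C-\sigma$, respectively. Define

$$
y(s)=\begin{cases}
\varphi^+\big((d_j-s_j/p_j)_j\big), & S(s)\ge\sigma,\\[2pt]
-\varphi^-\big((s_j/p_j)_j\big), & S(s)\le\sigma.
\end{cases}
$$

If $S(s)=\sigma$, then by (11) each $\varphi^\pm$ gives a nonnegative vector of weighted sum zero. So both expressions vanish, and $y$ is well defined. Moreover,

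$$
\max_j|y_j(s)-y_j(s')|\le\max_j|s_j-s_j'|/p_j . \tag{12}
$$

This holds on each side by Step 1. For states on opposite sides, split the segment between them at a point where $S=\sigma$ and add the two estimates.

Put $v_j(s)=c_j^-+y_j(s)$ and $\delta_j=c_j^-+c_j^+$. Then

$$
0\le v_j(s)\le\delta_j\le2d_j,\qquad \sum_jp_jv_j(s)=S(s),\qquad \sum_jp_j\delta_j=C .
$$

For every integer $\ell\ge1$, it follows that

$$
\sum_jp_j\min\{\delta_j,\ell\}\le\min\{C,2\omega(\ell/2)\}\le\Gamma\,\omega(\ell). \tag{13}
$$

**Step 3: integer durations.** Write $\delta_j=r_j+f_j$ with $r_j$ an integer and $0\le f_j<1$. Let $\chi_j(v)$ be the length of $[0,v]\cap\bigcup_{i\in\mathbb Z}[i,i+f_j]$.

Both $\chi_j(v)$ and $v-\chi_j(v)$ are continuous and nondecreasing. Over an interval of length at most one, they increase by at most $f_j$ and $1-f_j$. At $v=\delta_j$ they equal $(r_j+1)f_j$ and $r_j(1-f_j)$.

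For each $j$, define two virtual batteries:

| Power | Duration | State |
|---|---|---|
| $f_jp_j/\Gamma$ | $r_j+1$ | $p_j\chi_j(v_j(s))/\Gamma$ |
| $(1-f_j)p_j/\Gamma$ | $r_j$ | $p_j\big(v_j(s)-\chi_j(v_j(s))\big)/\Gamma$ |

Discard those of zero capacity, whose states are zero. Index the rest by $i$, with power $\hat p_i$, duration $\hat d_i$ and state $\hat s_i(s)$. They have the following properties.

- Each state lies in $[0,\hat p_i\hat d_i]$, and the states sum to $S(s)/\Gamma$.
- By (12), $\hat s_i$ changes by at most $\hat p_i$ between adjacent states.
- Let $\hat s_i^\circ$ be the value of $\hat s_i$ at $y=0$. Then $\hat s_i(s)\ge\hat s_i^\circ$ if $S(s)\ge\sigma$, and $\hat s_i(s)\le\hat s_i^\circ$ if $S(s)\le\sigma$.

For integer $\ell$, we have $f_j\min\{r_j+1,\ell\}+(1-f_j)\min\{r_j,\ell\}=\min\{\delta_j,\ell\}$. So (13) becomes

$$
\sum_i\hat p_i\min\{\hat d_i,\ell\}\le\sum_jp_j\min\{d_j,\ell\},\qquad\ell=1,2,\dots \tag{14}
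$$

**Step 4: assignment to real batteries.** We claim there are weights $w_{ji}\ge0$ with $\sum_jw_{ji}=1$ for each $i$ and

$$
\sum_iw_{ji}\hat p_i\le p_j,\qquad \sum_iw_{ji}\hat p_i\hat d_i\le p_jd_j\qquad\text{for each }j. \tag{15}
$$

Suppose not. The separating hyperplane theorem gives multipliers $\pi_j,\kappa_j\ge0$ for these constraints such that, with $\psi(d)=\min_j(\pi_j+\kappa_jd)$,

$$
\sum_i\hat p_i\psi(\hat d_i)>\sum_jp_j(\pi_j+\kappa_jd_j)\ge\sum_jp_j\psi(d_j).
$$

The function $\psi$ is nonnegative, nondecreasing and concave on $[0,\infty)$. Hence the sequence $\psi(1),\ \psi(2)-\psi(1),\ \psi(3)-\psi(2),\dots$ is nonnegative and nonincreasing. On any finite set of positive integers, $\psi$ is therefore a nonnegative combination of the functions $\min\{\cdot,\ell\}$. This contradicts (14) and proves the claim.

Finally, set $F_j(s)=\sum_iw_{ji}\hat s_i(s)$ and $s_j^\circ=\sum_iw_{ji}\hat s_i^\circ$. The map $F$ is continuous. By (15), it takes values in $B$ and satisfies (b). Properties (a) and (c) are inherited from the virtual states. ∎

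## Appendix D Proofs for Section 5

*Proof of Proposition 2.* Let $\rho=\min\{1,\sum_t|Q_t^*|/P\}>0$. We first check that $Q^*/\rho$ is a feasible aggregate dispatch. This is clear if $\rho=1$. Otherwise split it in proportion to power, so that the absolute dispatches of battery $b$ sum to $P_b\le C_b$.

Multiply a feasible split of $Q^*/\rho$ by $\rho$. This gives $x_b\in K_b$ with $\sum_bx_b=Q^*$ and

$$
\sum_b\|x_b\|^2\le\rho^2T\sum_bP_b^2\le T^2\|Q^*\|^2\sum_b(P_b/P)^2 .
$$

Apply Lemma 1(ii) with $\theta=1$. ∎

*Proof of Proposition 3.* The feasible sets remain closed and convex and contain zero, so Lemma 1 applies. Use the market of Theorem 1 with no surplus day and with $I_+=\{d+1\}$. Then (6) holds with $G(Q)=Q^+_{d+1}$.

The planner can move one unit from the long-duration class to the short-duration class during the first $d$ periods. On a shortage day it delivers that unit and then refills the long-duration class over $d$ periods. On a calm day it reverses the transfer. As in (7),

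$$
W^{CN}\ge\frac{\varepsilon M}{k}\Big(1-\frac{2TP^2}{M}-O(\varepsilon)\Big).
$$

In equilibrium, Lemma 1(i) again bounds total calm-day trading by $O(\sqrt{n\varepsilon})$. The short-duration class holds at most this much before period $d+1$, and the long-duration class has power $1/d$. Therefore

$$
W^{DCN}\le\frac{\varepsilon M}{k}\Big(\frac1d+O(\sqrt{n\varepsilon})\Big).
$$

Letting $\varepsilon\to0$ and then $M\to\infty$ gives $\mathrm{PoA}^*\ge d$. ∎
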